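\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathbb I}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Ot}{\widetilde{\mathcal O}}

\title{Realizability Suffices for Minimax First-Order Regret\\ in Low-Rank MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study first-order (small-cost) guarantees for online reinforcement learning
(RL) in low-rank MDPs with unknown features. Wang, Kallus and Sun obtained such
a guarantee from the binary cross-entropy loss. It requires Bellman
completeness, and it does not count the cost of exploration. We remove both
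restrictions and sharpen the rate. Given only a finite class $\F$ that contains
the optimal value function and policy, our algorithm has regret
$\Ot(\sqrt{V^\star K\cdot HAd\ln|\F|}+HAd\ln|\F|)$ over $K$ episodes, where
$V^\star$ is the optimal cost, $H$ the horizon, $A$ the number of actions and
$d$ the rank. We prove that the leading term is minimax optimal in every
parameter, up to logarithms. The same algorithm has $\sqrt K$ regret under
realizability and pushforward coverability, with no rank condition and no
resets.
\end{abstract}

\section{Introduction}

A first-order bound scales with the cost $V^\star$ of the optimal policy, so it
promises fast learning when a task can be done almost without failure. Foster
and Krishnamurthy \cite{fk} showed that the binary cross-entropy (bce) loss
gives such bounds in contextual bandits. Wang, Kallus and Sun
\cite[Thm.~8]{wks} carried this over to online RL. In a low-rank MDP, their
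main example, the greedy policies $\pi^1,\dots,\pi^K$ computed by their
algorithm satisfy, with probability $1-\delta$,
\begin{equation}\label{eq:wks}
\textstyle\sum_{k=1}^K(V^{\pi^k}-V^\star)\le
\Ot\big(H\sqrt{V^\star K\cdot Ad\beta}+H^2Ad\beta\big),
\qquad \beta\approx\ln(|\F|/\delta).
\end{equation}

This result has two limitations. First, the class must be closed under Bellman
backups. This condition, Bellman completeness (BC), is much stronger than
containing $Q^\star$, and enlarging the class can destroy it. Second,
\eqref{eq:wks} is a PAC bound. Each round executes $H$ episodes that take
uniformly random actions, and their cost is left out. It can be of order one
per episode even when $V^\star=0$. Can a learner that is charged for every
episode, and knows only that its class is realizable, still adapt to small
costs?

\begin{table}[t]
\centering
\caption{Value-based guarantees in rank-$d$ MDPs, up to logarithms. The third
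column says whether the bound counts every executed episode.}
\label{tab}
\smallskip
\begin{tabular}{llcl}
\toprule
Result & Assumption on $\F$ & Regret & Bound\\ \midrule
Squared loss \cite{xie} & completeness & yes & $H\sqrt{K Ad\beta}$\\
Bce loss \cite{wks} & completeness & no & $H\sqrt{V^\star KAd\beta}+H^2Ad\beta$\\
Elimination \cite{dong} & realizability & yes & $\mathrm{poly}(H,A,d,\beta)\sqrt K$\\ \midrule
Theorem~\ref{thm:main} & realizability & yes & $\sqrt{V^\star K\cdot HAd\beta}+HAd\beta$\\
Theorem~\ref{thm:lower} & realizability & yes & $\Omega(\sqrt{V^\star K\cdot HAd\beta})$\\
\bottomrule
\end{tabular}
\end{table}

We show that it can, and at a better rate than \eqref{eq:wks}; see
Table~\ref{tab}. Our algorithm never fits a Bellman backup. At each state it
follows a small group of hypotheses that predict a low cost there, and it
charges them a loss for the temporal-difference (TD) error that results. We
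then extend the guarantee beyond low-rank MDPs (Theorem~\ref{thm:beyond}).
Finally, we prove two lower bounds. The leading term cannot be improved
(Theorem~\ref{thm:lower}), and for regret the rank cannot be replaced by the
V-type eluder dimension of \cite{wks} (Theorem~\ref{thm:vtype}).

The earlier first- and second-order bounds for low-rank MDPs
\cite{w23,w24} are also PAC bounds, and they need distributional completeness.
Bakhtiari et al.\ \cite{loc} prove first-order regret under completeness and a
localized state-action eluder dimension. A recent model-based PAC analysis
appears in \cite{pac}. Learning from realizability alone is due to Jiang et
al.\ \cite{olive}, and Dong et al.\ \cite{dong} obtained $\sqrt K$ regret in
that setting. Neither result adapts to $V^\star$.

\section{Setup for Online RL}

An MDP has a measurable state space $\mathcal X$, $A$ actions, a horizon $H$,
transition kernels $P_h$ and a fixed initial state $x_1$. Costs $c_h\ge0$ may
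be random, and the total $Z=\sum_hc_h$ is at most $1$ almost surely. We write
$V^\star_h$ for the optimal cost-to-go and $V^\star=V_1^\star(x_1)$. In episode
$k$ the learner executes a policy $\pi^k$, which may depend on the current
trajectory, and pays $Z_k$. Its regret is
\[
\textstyle\Reg(K)=\sum_{k=1}^K(V^{\pi^k}-V^\star),\qquad
V^{\pi^k}=\E[Z_k\mid\text{earlier episodes}].
\]
The symbol $\lesssim$ hides universal constants.

As in \cite{olive}, a hypothesis $f$ consists of value functions
$V^f_h:\mathcal X\to[0,1]$, with $V^f_{H+1}=0$, and a deterministic policy
$\pi^f$. The learner is given a finite class $\F$ of hypotheses.

\begin{assumption}[Realizability]\label{ass:real}
Some $f^\star\in\F$ has $V_h^{f^\star}=V_h^\star$ for all $h$, and
$\pi^{f^\star}$ is greedy for $Q^\star$.
\end{assumption}

A $Q$-function defines a hypothesis through its minimum and minimizer over
actions. So Assumption~\ref{ass:real} follows from $Q^\star$-realizability,
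which in turn follows from the BC assumption of \cite{wks}.

\begin{definition}[Rank]
An MDP has rank at most $d$ if, for each $h$, the measures
$P_h(\cdot\mid x,a)$ span a vector space of dimension at most $d$.
\end{definition}

This includes the low-rank MDPs of \cite{wks}. We need no feature class, no
norm bounds and no linearity of the costs.

\section{First-Order Regret without Bellman Completeness}\label{sec:main}

The algorithm takes a confidence level $\delta$, a floor $\epsilon\in[1/K,1]$
and a dimension $D\ge1$. For low-rank MDPs we use $\epsilon=1/K$ and $D=d$. Set
\[
\beta=\ln\frac{9|\F|}{\delta},\qquad \iota=\ln(20HK),\qquad
m=\frac1{2\cdot10^6\,HD\iota^2},\qquad
\Lambda=\frac{11000\,A\beta\iota^2}{m}.
\]
We have not optimized the constants. The run is divided into \emph{attempts}.
An attempt has a target cost $v$ and an accuracy $\eta\le1/16$, and it uses
$\gamma=\eta m/(200A\iota)$. Each attempt is divided into \emph{epochs}. An
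epoch fixes a distribution $p$ on $\F$ and maintains an active set
$G\subseteq\F$ and an integer $r$. Each hypothesis has a cumulative loss $S_f$,
an integer counter $r_f$ and markups $\lambda_{f,1},\dots,\lambda_{f,H}$.

\textbf{Bids.} At the start of an episode, define for $f\in G$ and $h\le H+1$
\begin{equation}\label{eq:bids}
\begin{aligned}
\ell_{f,h}(x)&=\textstyle\ln\big(V^f_h(x)+\epsilon\big)
 +\eta\big(3r_f+\sum_{j=h}^H\lambda_{f,j}\big),\\
n_{f,h}(x,y)&=\big|\{j\in\{0,1,2,\dots\}:\ \ell_{f,h}(x)+j\eta\le y\}\big|,\\
\mu_h(x)&=\textstyle\min\{y:\ \sum_{f\in G}p_f\,n_{f,h}(x,y)\ge m\}.
\end{aligned}
\end{equation}
This is an auction on a logarithmic scale. Hypothesis $f$ offers mass $p_f$ at
each of the prices $\ell_{f,h}(x),\ell_{f,h}(x)+\eta,\dots$, and the learner
buys the cheapest mass $m$. A small group can therefore win only if its
prediction is far below the rest. On the original scale, the bid, the clearing
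value and the shortfall of the bid are
\[
B_{f,h}=e^{\ell_{f,h}-3\eta r},\qquad W_h=e^{\mu_h-3\eta r},\qquad
b_{f,h}=(W_h-B_{f,h})_+ .
\]

\textbf{The loss.} Let $M_h=\sum_{j<h}c_j+W_h(x_h)$ be the predicted total
cost at step $h$, and let $\varphi(M)=M-\eta M^2$. Winners of the auction at
$x_h$ place stakes $t_{f,h}$ and suffer the loss $t_{f,h}X_{f,h}$, where
\begin{equation}\label{eq:loss}
X_{f,h}=\varphi(M_{h+1})-\varphi(M_h)-2b_{f,h+1}(x_{h+1})
+\tfrac14\eta\lambda_{f,h}W_{h+1}(x_{h+1}).
\end{equation}
The first difference is a TD error, made slightly concave to offset its
variance. The second term is a refund, since $f$ is not to blame when the next
auction clears above its own bid. The third term is a premium, which $f$ can
afford because of its markup. Algorithm~\ref{alg:episode} plays one episode.

\begin{algorithm}[t]
\caption{One episode}\label{alg:episode}
\begin{algorithmic}[1]
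\State Fix the functions in \eqref{eq:bids} for the whole episode. All stakes
are $0$ by default.
\For{$h=1,\dots,H$}
\State For each action $a$, let $G_a=\{f\in G:S_f<\iota,\ \pi^f_h(x_h)=a\}$.
\State Let $n_f=n_{f,h}(x_h,\mu_h(x_h))$ and $N(a)=\sum_{f\in G_a}p_fn_f$.
Choose $a_h\in\arg\max_aN(a)$.
\State \textbf{if} $N(a_h)<m/(2A)$, \emph{abandon}: finish the episode
arbitrarily and return.
\State Set $t_{f,h}=\gamma n_f/N(a_h)$ for $f\in G_{a_h}$.
\State Play $a_h$, observe $c_h,x_{h+1}$, and add $t_{f,h}X_{f,h}$ to $S_f$ for
each $f\in G$.
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Updates.} A hypothesis is \emph{refuted} when $S_f$ reaches $\iota$.
The \emph{usage} of $f$ at step $h$ is $q_{f,h}=t_{f,h}W_{h+1}(x_{h+1})$. Usage
raises the markups and eventually the counter, so a hypothesis that keeps
winning must raise its bids. This is what limits the refunds.
Algorithm~\ref{alg:attempt} runs one attempt, and Algorithm~\ref{alg:main}
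searches for the target.

\begin{algorithm}[t]
\caption{Attempt$(v,\eta,n)$}\label{alg:attempt}
\begin{algorithmic}[1]
\State Set $w_f=\I\{V_1^f(x_1)\le v\}$ for $f\in\F$.
\While{$\sum_fw_f\ge\delta/9$}\Comment{one epoch}
\State Set $p\propto w$, $G=\{f:p_f>0\}$, $r=r_f=S_f=0$ and $\lambda_{f,h}=1/H$.
\Repeat
\State Run Algorithm~\ref{alg:episode}. \textbf{if} this attempt has played $n$
episodes, \textbf{return} \emph{completed}.
\State Remove the refuted hypotheses from $G$.
\For{$f\in G$}
\State Set $\lambda_{f,h}\gets\lambda_{f,h}\exp(q_{f,h})$ for all $h$.
\State \textbf{if} $\sum_h\lambda_{f,h}\ge2$, add $1$ to $r_f$ and reset every
$\lambda_{f,h}$ to $1/H$.\label{line:earn}
\EndFor
\If{$p(G)\ge1/2$}
\State Let $r$ be the least integer with $p\{f\in G:r_f\le r\}\ge m$.
\State Set $r_f\gets\max(r_f,r)$ for $f\in G$.\label{line:lift}
\EndIf
\Until{$p(G)<1/2$, or $\eta r\ge200\iota$ (a \emph{timeout})}
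\State Halve $w_f$ for every $f\notin G$.
\EndWhile
\State \textbf{return} \emph{aborted}.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Online RL under realizability}\label{alg:main}
\begin{algorithmic}[1]
\State Set $u=0$. Repeat the following, stopping as soon as $K$ episodes have
been played.
\State Let $n$ be one plus the number of episodes played so far.
\State Set $\eta=\min\{1/16,\sqrt{\Lambda/((u+\epsilon)n)}\}$ and
$v=u+8\eta(u+\epsilon)+2\Lambda/(\eta n)$.
\State Run Attempt$(v,\eta,n)$. If it aborts, set $u\gets v$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose the MDP has rank at most $d$ and Assumption~\ref{ass:real} holds. For
any $\delta\in(0,1)$, with probability at least $1-\delta$,
Algorithm~\ref{alg:main} with $\epsilon=1/K$ and $D=d$ satisfies
\[
\Reg(K)\lesssim\iota^2\sqrt{V^\star K\cdot HAd\beta}+\iota^5HAd\beta .
\]
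\end{theorem}

The algorithm does not know $V^\star$. When $V^\star\lesssim1/K$, its regret is
polylogarithmic in $K$, exploration included. Relative to \eqref{eq:wks}, the
leading term is smaller by $\sqrt H$ and the second term by $H$. A uniformly
chosen $\pi^k$ is $\alpha$-optimal on average after
$\Ot(HAd\beta(V^\star/\alpha^2+1/\alpha))$ episodes. This is fewer by a factor
$H^2$ than \eqref{eq:wks} gives, since each round there uses $H$ episodes. In
both bounds $\beta$ measures the whole class. For a product class, analyses
based on BC can instead use the size of one factor, which may make their
$\beta$ smaller by a factor $H$.

Several ingredients have a history. Acting on a quantile recalls Bayes-UCB
\cite{kcg}. Ignoring small minorities is central to first-order bounds for
contextual bandits \cite{myga,marinov}. Refutation is a test by betting
\cite{wsr}, which Li and Jun \cite{lj} used as a regression loss, and the
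halving step is the weighted majority rule \cite{lw}. Rising prices come from
auction and online routing algorithms \cite{bert,aap}. The concave map
$\varphi$ plays the role that the law of total variance plays in \cite{aom}.

We now prove the theorem. Lemmas~\ref{lem:valid}--\ref{lem:timeout} are proved
in the Appendix.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At the start of every episode, the updates ensure that
\[
\textstyle\sum_h\lambda_{f,h}<2\ \text{ and }\ r_f\ge r\ \text{ for }f\in G,\qquad
p\{f\in G:r_f=r\}\ge m,\qquad \eta r<200\iota .
\]
The level $\mu_h(x)$ is at least the smallest $\ell_{f,h}(x)$ in $G$. It is at
most the largest one among the active $f$ with $r_f=r$. Hence
\begin{equation}\label{eq:basic}
B_{f,h}\ge V_h^f+\epsilon,\qquad \epsilon\le W_h\le3,\qquad
W_1(x_1)\le e^{2\eta}(v+\epsilon),\qquad W_{H+1}\equiv\epsilon .
\end{equation}
In particular $M_h\in[\epsilon,4]$, and $\varphi'\in[1/2,1]$ on this interval.

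\textbf{Step 1: an attempt aborts only if $v<V^\star$.} The following lemma is
the only place where we use a Bellman equation.

\begin{lemma}[Validity]\label{lem:valid}
In any epoch, given the past, $f^\star$ is refuted with probability at most
$1/K$.
\end{lemma}

There are at most $K$ epochs. So the total number $T$ of refutations of
$f^\star$ has $\E2^T\le(1+1/K)^K\le e$, and $2^{-T}\ge\delta/9$ with
probability at least $1-\delta/3$. On this event, $w_{f^\star}\ge\delta/9$
throughout every attempt with $v\ge V^\star$. Such an attempt never aborts, so
$u\le V^\star$ at all times.

\textbf{Step 2: the cost of an epoch.} Fix an epoch and index its episodes by
$k$. Define the refunds and the total premium by
\[
\textstyle o^k_h=\sum_fp_ft^k_{f,h}\,b^k_{f,h+1}(x^k_{h+1}),\qquad
\Pi=\frac\eta4\sum_{k,h,f}p_f\lambda^k_{f,h}q^k_{f,h}\ge0 .
\]
Before abandonment, every step has $\sum_fp_ft_{f,h}=\gamma$. By
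\eqref{eq:basic} we have $\eta n_f\le\eta+\ln(3/\epsilon)\le\iota$, so
\begin{equation}\label{eq:stake}
t_{f,h}\le\frac{\eta n_f}{100\iota}\le\frac1{100}.
\end{equation}
Thus each increment of $S_f$ is at most $1$. A refuted hypothesis places no
further stakes, so $S_f\le\iota+1\le2\iota$ always.

In an abandoned episode, the hypotheses refuted during that episode have
$\sum p_fn_f>m/2$ at the step of abandonment. Their mass therefore exceeds
$m\eta/(2\iota)\ge\gamma$. So an epoch has at most $1/\gamma$ abandoned
episodes.

Now average $S_f$ under $p$. The $\varphi$ terms in \eqref{eq:loss} telescope
within each episode. They end at $\varphi(Z_k+\epsilon)$ if the episode is not
abandoned. Otherwise they end at a value of at least
$\varphi(\epsilon)\ge\varphi(Z_k+\epsilon)-1$. Therefore
\begin{equation}\label{eq:epoch}
\textstyle\gamma\sum_k\big[\varphi(Z_k+\epsilon)-\varphi(W^k_1(x_1))\big]
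\le3\iota+2\sum_{k,h}o^k_h-\Pi .
\end{equation}

\textbf{Step 3: the refunds are small.} We first bound the refunds that would
be paid if the next state were always the same $x$. This is a deterministic
statement.

\begin{lemma}[Pigeonhole]\label{lem:pigeon}
In any epoch, for all $h\in[H]$ and $x\in\mathcal X$, the level
$\mu^k_{h+1}(x)$ is nondecreasing in $k$ and lies in
$[\ln\epsilon,\ln\epsilon+601\iota]$. Moreover,
\[
\sum_k\sum_fp_f\,q^k_{f,h}\,\frac{b^k_{f,h+1}(x)}{W^k_{h+1}(x)}\le601\,m\iota^2 .
\]
\end{lemma}

Let $\nu^k_h$ be the probability measure proportional to
$W^k_{h+1}(x)P_h(\mathrm dx\mid x^k_h,a^k_h)$, and put
\[
\bar o^k_h=\int\sum_fp_f\,q^k_{f,h}\,\frac{b^k_{f,h+1}(x)}{W^k_{h+1}(x)}\,
\nu^k_h(\mathrm dx).
\]
Recall that $q^k_{f,h}=t^k_{f,h}W^k_{h+1}(x^k_{h+1})$. So $o^k_h$ and
$\bar o^k_h$ have the same conditional mean given the history up to
$(x^k_h,a^k_h)$. In Section~\ref{sec:verify} we show that, for every epoch and
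every $h$,
\begin{equation}\label{eq:dom}
\text{some measure $\omega_h$ of mass at most $1800D\iota$ satisfies
$\nu^k_h\le\omega_h$ for all $k$.}
\end{equation}
This is our only use of the rank. The measure $\omega_h$ may depend on the
whole run, because Lemma~\ref{lem:pigeon} holds on every sample path.
Integrating that lemma against $\omega_h$ gives, in each epoch,
\begin{equation}\label{eq:obar}
\textstyle\sum_{k,h}\bar o^k_h\le H\cdot1800D\iota\cdot601m\iota^2\le\iota .
\end{equation}

Both $o=o^k_h$ and $\bar o=\bar o^k_h$ lie in $[0,3\gamma]\subseteq[0,1]$. For
$z=o/6-\bar o/2$ we have $e^z\le1+z+o/36+\bar o/4$, and the right side has
conditional mean at most $1$. Apply Markov's inequality to the product of these
factors in each of the at most $K$ attempts that play an episode. With
probability at least $1-\delta/3$, the sums over every attempt satisfy
\begin{equation}\label{eq:conc}
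\textstyle\sum o^k_h\le3\sum\bar o^k_h+6\ln(3K/\delta)
\le3\sum\bar o^k_h+6\beta\iota .
\end{equation}

\textbf{Step 4: the cost of an attempt.} By \eqref{eq:obar} and
\eqref{eq:conc}, the right sides of \eqref{eq:epoch} sum over an attempt to at
most $12\beta\iota+\sum_{\rm epochs}(9\iota-\Pi)$. Epochs that time out
contribute nothing positive to this sum.

\begin{lemma}[Timeouts]\label{lem:timeout}
An epoch that ends in a timeout has $\Pi\ge10\iota$.
\end{lemma}

An epoch that ends with $p(G)<1/2$ multiplies $\sum_fw_f$ by at most $3/4$.
This sum starts at no more than $|\F|$, and an epoch begins only if it is at
least $\delta/9$. So at most $1+\beta/\ln(4/3)\le4\beta$ epochs of an attempt
do not time out, and the total is at most $48\beta\iota$.

Suppose the attempt plays $n'\le n$ episodes. We have
$\varphi(Z+\epsilon)\ge(1-2\eta)(Z+\epsilon)$, $\varphi(W)\le W$ and
$e^{2\eta}/(1-2\eta)\le1+5\eta$. Together with \eqref{eq:basic} and
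$55\beta\iota/\gamma=\Lambda/\eta$, this gives
\begin{equation}\label{eq:attempt}
\textstyle\sum_kZ_k\le vn'+5\eta(v+\epsilon)n+\Lambda/\eta\le vn'+n(v-u).
\end{equation}
For the last step, the choice of $v$ gives
$5\eta(u+\epsilon)n+\Lambda/\eta\le\frac58n(v-u)$, and
$5\eta n(v-u)\le\frac5{16}n(v-u)$.

\textbf{Step 5: summing over attempts.} Between attempts, let $\Phi$ be the
cost paid so far minus $nu$. By \eqref{eq:attempt}, an aborted attempt changes
$\Phi$ by at most
\[
vn'+n(v-u)-(n+n')v+nu=0 .
\]
There are finitely many aborted attempts, since each raises $u$ by at least
$\Lambda/K$. Any other attempt increases $\Phi$ by at most
\[
2n(v-u)\lesssim\sqrt{\Lambda(V^\star+\epsilon)n}+\Lambda ,
\]
and it doubles $n$ unless it is the last. Since $u\le V^\star$, we conclude that
\[
\textstyle\sum_{k\le K}Z_k-KV^\star\lesssim
\sqrt{\Lambda(V^\star+\epsilon)K}+\Lambda\iota .
\]

Finally, let $\theta=\min\{1,\sqrt{\beta/((V^\star+\epsilon)K)}\}$. Given the
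past, $\E e^{-\theta Z_k}\le\exp(-(\theta-\theta^2/2)V^{\pi^k})$. Hence
$\sum_kV^{\pi^k}\le(1+\theta)(\sum_kZ_k+\beta/\theta)$ with probability at
least $1-\delta/9$. On the intersection of the three events,
\begin{equation}\label{eq:general}
\Reg(K)\lesssim\sqrt{\Lambda(V^\star+\epsilon)K}+\Lambda\iota,
\qquad \Lambda\lesssim HAD\beta\iota^4 .
\end{equation}
Taking $\epsilon=1/K$ and $D=d$ completes the proof.
\end{proof}

\subsection{Verifying Domination for Low-Rank MDPs and Beyond}\label{sec:verify}

It remains to prove \eqref{eq:dom}. We adapt the determinant argument that
Awerbuch and Kleinberg \cite{ak} used for barycentric spanners.

\begin{lemma}[Domination]\label{lem:dom}
Let the probability measures $P^1,\dots,P^n$ span a space of dimension at most
$d$. Let $U^1\le\dots\le U^n$ be measurable functions with values in $[1,R]$.
Then one measure of mass at most $2d(1+\log_2R)$ dominates all of the
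probability measures $U^kP^k/\int U^k\mathrm dP^k$.
\end{lemma}

\begin{proof}
We may assume that the dimension is exactly $d$. Put
$\tilde P^k=P^k/\int U^k\mathrm dP^k$. Among the measures $P^k/R$, choose a
basis of largest absolute determinant, and label each of its elements with the
constant function $R$. For $k=n,\dots,1$, expand $\tilde P^k$ in the current
basis. If some coefficient exceeds $2$ in absolute value, replace that basis
element by $\tilde P^k$ and label it $U^k$.

Each replacement more than doubles the absolute determinant. Every basis
element is at most $R$ times some $P^k/R$, as a scalar multiple, so the
determinant grows by at most $R^d$ in total. Hence there are at most
$d\log_2R$ replacements.

Let $\omega$ be twice the sum of all elements ever in the basis, each
multiplied by its label. Each product has mass $1$, so $\omega$ has the claimed
mass. Just after $k$ is processed, $\tilde P^k$ is at most twice the sum of the
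basis, and every label is at least $U^k$. Thus $U^k\tilde P^k\le\omega$.
\end{proof}

Apply the lemma with $P^k=P_h(\cdot\mid x^k_h,a^k_h)$ and
$U^k=\exp(\mu^k_{h+1})/\epsilon$, which is a constant multiple of $W^k_{h+1}$.
By Lemma~\ref{lem:pigeon}, these functions increase with $k$ and we may take
$R=e^{601\iota}$. The resulting mass is at most $1800d\iota$, which proves
\eqref{eq:dom}.

Property \eqref{eq:dom} involves only inequalities between measures. It
therefore also holds in MDPs of unbounded rank.

\begin{theorem}\label{thm:beyond}
Under Assumption~\ref{ass:real}, each of the following holds with probability
at least $1-\delta$.
\begin{enumerate}
\item Suppose $\kappa^{-1}P'_h\le P_h\le\kappa P'_h$ for transition kernels
$P'_h$ of rank at most $d$. Then Algorithm~\ref{alg:main} with $\epsilon=1/K$
and $D=\kappa^2d$ satisfies the bound of Theorem~\ref{thm:main} with
$\kappa^2d$ in place of $d$.
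\item Suppose there are probability measures $\rho_h$, unknown to the learner,
with $P_h(\cdot\mid x,a)\le C\rho_h$ for all $x,a,h$ (pushforward
coverability). Then Algorithm~\ref{alg:main} with $\epsilon=1$ and $D=C$
satisfies
\[
\Reg(K)\lesssim\iota^2\sqrt{K\cdot HAC\beta}+\iota^5HAC\beta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case, $\nu^k_h$ is at most $\kappa^2$ times its analogue for
$P'_h$. In the second, $1\le W^k_{h+1}\le3$ gives $\nu^k_h\le3C\rho_h$. So
\eqref{eq:dom} holds in both cases, and \eqref{eq:general} applies.
\end{proof}

Pushforward conditions have been used to avoid completeness by Xie and Jiang
\cite{bvft}, who are given exploratory data, and by Mhammedi et al.\
\cite{mfr}, who can reset to visited states. The second part of
Theorem~\ref{thm:beyond} needs neither.

\section{Lower Bounds}

We next ask whether the rate or the structural assumption of
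Theorem~\ref{thm:main} can be improved.

\subsection{The Leading Term Cannot Be Improved}

\begin{theorem}\label{thm:lower}
Let $A\ge2$, $d\ge4$, $H\ge2\log_2d$, $v\in(0,\frac14]$, $K\ge2^{16}$ and
$N\ge(2K)^8$, and suppose $vK\ge A(Hd\ln N)^3$. There is a family of at most
$N$ MDPs, each with rank at most $d$ and $V^\star\le v$, such that every
algorithm has $\E\Reg(K)\gtrsim\sqrt{vK\cdot HAd\ln N}$ on some member.
\end{theorem}

The algorithm may know the family. In particular, it may use the realizable
class formed by the optimal hypotheses of the members. The construction
combines the waiting state and tree of Domingues et al.\ \cite{dom}, a costly
gamble as in Jia et al.\ \cite{jia}, and random advice as in lower bounds for
bandits with experts \cite{cim}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct the family and then show that a learner who rarely pays for a
gamble misses half of the free ones.

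\textbf{Construction.} Let $l=\lfloor\log_2(d/4)\rfloor$. The learner starts in
a waiting state and must leave it at one of the first $H-l-2$ steps. It then
descends a binary tree of depth $l$ and moves from the leaf into a \emph{room},
indexed by the leaf and the time. The number of rooms is $R=2^l(H-l-2)$, and
$\max(2,Hd/16)\le R\le Hd$. Put
\[
s=\lfloor\tfrac18\log_2N\rfloor,\quad n=16^s,\quad
p=\frac1{32}\sqrt{\frac{(A-1)Rs}{vK}},\quad q=\frac p{A-1},\quad
J=\Big\lfloor\frac{Rs}{32q}\Big\rfloor .
\]
The hypotheses give $2^s\ge K$, $s\ge16$, $Rn\le N$, $p\le1$, $qRs\le1/32$ and
$Kp\ge8s$. It follows that $q^2J\le1/64$ and $J-s\ge Rs/(64q)=16vKp$.

On entering a room, the learner sees a fresh vector
$\zeta\in\{0,\dots,A-1\}^n$. Its coordinates are independent and take each
nonzero value with probability $q$. Action $0$ costs $v$. An action $a\ge1$ is
a \emph{gamble}. In the MDP $\theta=(w,i)\in[R]\times[n]$, a gamble is
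\emph{free} if the room is $w$ and $a=\zeta_i$. Otherwise it is \emph{paid} and
costs $\mathrm{Ber}(1/2)$. All other costs are zero, and each room leads to an
absorbing state. Each step has at most $3\cdot2^l+1\le d$ distinct next-state
distributions, and $V^\star=v(1-p)$.

Draw $\theta$ uniformly. Let $Y$ and $F$ count the paid and the free gambles.
Then
\begin{equation}\label{eq:lbreg}
\E\Reg(K)\ge\tfrac14\E Y+v(Kp-\E F),\qquad \E F\le Kp .
\end{equation}
We claim that $\E\Reg(K)\ge vKp/2$, which proves the theorem. By
\eqref{eq:lbreg}, it suffices to show that $\E Y\le2vKp$ implies
$\E F\le Kp/2$.

\textbf{Few early gambles are free.} Let $w_k,\zeta^k,a_k,c_k$ be the room,
vector, action and cost in the room of episode $k$. Let $\chi_k$ indicate that
$a_k$ is one of the first $J$ gambles. Call $k$ a \emph{hit} for $(w,i)$ if
$\chi_k=1$, $w_k=w$, $a_k=\zeta^k_i$, and $(w,i)$ has fewer than $s$ earlier
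hits.

Let $\E_0$ refer to the MDP in which every gamble is paid. Let
$L^k_\theta\le2^s$ be the product of $2(1-c_j)$ over the hits $j<k$ for
$\theta$. When $k$ is a hit for $\theta$, this is the likelihood ratio of the
history up to $a_k$. So the expected number of hits for the true parameter is
$R^{-1}\sum_k\E_0y_k$, where
\[
\textstyle y_k=\frac1n\sum_iL^k_{w_k,i}\,\I\{k\text{ is a hit for }(w_k,i)\}.
\]
Put $\bar L^k_w=\frac1n\sum_iL^k_{w,i}$ and
$L^*=\max_{w,\,k\le K+1}\bar L^k_w\ge1$. Then $y_k\le\chi_kqL^*+e_k$, where
\[
\textstyle e_k=\max_{a\ge1}\big|\frac1n\sum_i'L^k_{w_k,i}
(\I\{\zeta^k_i=a\}-q)\big|
\]
and $\sum'$ runs over those $i$ for which $(w_k,i)$ has fewer than $s$ earlier
hits. The vector $\zeta^k$ is independent of the past and of $w_k$, so
$\E_0e_k^2\le(A-1)q4^s/n\le K^{-2}$.

Under $\E_0$, each $\bar L_w$ is a martingale started at $1$. In episode $k$
only $\bar L_{w_k}$ moves, and it moves by $\pm y_k$. By Doob's inequality,
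$\Xi=\E_0(L^*-1)^2$ satisfies
\[
\textstyle\Xi\le4\sum_k\E_0y_k^2\le16q^2J(1+\Xi)+8/K\le\frac14(1+\Xi)+\frac12 .
\]
Thus $\Xi\le1$ and $\E_0L^*\le2$. The expected number of hits for the true
parameter is then at most $(2qJ+1)/R\le s/8$. So it has $s$ hits with
probability at most $1/8$.

\textbf{Conclusion.} If $\E Y\le2vKp$, then $\Pr(Y\ge J-s)\le1/8$. Outside
these two events there are fewer than $J$ gambles, and hence $F<s$. In all
cases $F\le\sum_k\I\{\zeta^k_i\ne0\}$, which is $\mathrm{Bin}(K,p)$. Therefore
$\E F\le s+Kp/4+\sqrt{Kp}\le Kp/2$.
\end{proof}

\begin{remark}[Second-order regret is impossible]
Let $\sigma^2(\pi)$ be the variance of the total cost of $\pi$. In the family
above,
$\E\sum_k\sigma^2(\pi^k)\le\E\sum_k(Z_k-v)^2\le\E Y+v^2Kp\le5\,\E\Reg(K)$.
A guarantee $\E\Reg(K)\le B(1+(\E\sum_k\sigma^2(\pi^k))^{1/2})$ therefore
forces $B\gtrsim(vK)^{1/4}$. So the second-order PAC bound for low-rank MDPs in
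\cite{w24,wks} has no counterpart for regret. Jia et al.\ \cite{jia} found the
same obstruction in contextual bandits.
\end{remark}

\subsection{The V-Type Eluder Dimension Cannot Replace the Rank}

The PAC bound of \cite{wks} holds with a dimension $d^{\rm V}_{\rm bce}$ in
place of $d$. To recall it, take a class of $Q$-functions. Let $\psi_{f,h}(x)$
be the average over actions of the squared Hellinger distance between the
Bernoulli laws with means $f_h(x,a)$ and $\mathcal T^\star_hf_{h+1}(x,a)$,
where $\mathcal T_h^\star$ is the Bellman optimality operator. Consider
sequences $\rho^1,\rho^2,\dots$ of step-$h$ state distributions of policies
such that, for some $\alpha\ge1/K$, each $j$ has an $f$ with
\[
\textstyle\E_{\rho^j}\psi_{f,h}>\alpha\ge\sum_{i<j}\E_{\rho^i}\psi_{f,h}.
\]
Then $d^{\rm V}_{\rm bce}$ is the greatest length of such a sequence over all
$h$. It can be small because of actions that are informative but expensive, so
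it does not control regret.

\begin{theorem}\label{thm:vtype}
For every $K\ge256$, there is a family of MDPs with $A=2$, $H\lesssim\ln K$ and
$V^\star=0$, and a class of $Q$-functions with $\ln|\F|\lesssim\ln^2K$, such
that: (a) in each MDP, BC holds and $d^{\rm V}_{\rm bce}\le6$, but (b) every
algorithm has $\E\Reg(K)\ge\sqrt K/16$ on some member.
\end{theorem}

\begin{proof}
Let $n$ be the largest power of two with $n\le\sqrt K$, and let
$H=2+\log_2n$. With probability $1/n$, the first step leads to the root of a
binary tree with leaves $[n]$. Otherwise it leads to $(y,\mathrm{open})$ with
$y$ uniform on $[n]$. There, action $0$ stays put and action $1$ moves to the
absorbing state $(y,\mathrm{closed})$. In the MDP $\theta\in[n]$, step $H$
costs $\I\{y\ne\theta\}$ at leaf $y$, at $(y,\mathrm{closed})$, and at
$(y,\mathrm{open})$ with action $1$. We call each of these a \emph{guess} of
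$y$. All other costs vanish, so $V^\star=0$.

Let $Q^\theta$ be the optimal $Q$-function of MDP $\theta$, and let $\F$ be the
product of the sets $\{Q_h^\theta:\theta\in[n]\}$. In MDP $\theta$, the backup
of $Q^{\theta'}_{h+1}$ is $Q_h^{\theta'}$ for $h<H$, and the backup at step $H$
is $Q^\theta_H$. So BC holds.

At step $1$ every $\psi_{f,1}$ vanishes. At later steps, either $\psi_{f,h}=0$
or it compares two $\{0,1\}$-valued functions $Q_h^{\theta'}$ and
$Q_h^{\theta''}$ with $\theta'\ne\theta''$. Outside the tree, it then lies in
$[1/2,1]$ when $y\in\{\theta',\theta''\}$ and vanishes otherwise. So its mean
under every policy lies in $[1/(2n),3/n]$. An admissible sequence of length $j$
thus has $(j-1)/(2n)<3/n$, which proves (a).

For (b), draw $\theta$ uniformly. Until its first correct guess, the run
coincides with a run in which every guess costs $1$. That run is independent of
$\theta$. So, with probability at least $1/2$, none of the first $n/2$ guesses
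is correct. Each visit to the tree forces a guess. By Chebyshev's inequality,
there are at least $n/2$ visits with probability at least $3/4$. Hence the
expected cost is at least $n/8\ge\sqrt K/16$.
\end{proof}

\section{Discussion and Conclusion}

In low-rank MDPs, first-order regret needs neither Bellman completeness nor
free exploration. Completeness enters regression-based algorithms because the
loss of a hypothesis is compared with the best fit in the class. The loss in
\eqref{eq:loss} is compared with a fixed threshold, so only the true hypothesis
has to satisfy a Bellman equation. The resulting leading term is minimax
optimal up to logarithms.

Some limitations remain. The algorithm enumerates $\F$, needs an upper bound on
the rank, and has large constants. Our results also leave unchanged the bounds
of \cite{wks} that use the state-action eluder dimension, which allow infinite
action spaces. An oracle-efficient version of the auction is a natural next
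step.

\appendix
\section{Appendix: Proofs of Lemmas in Section~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
We show that $\exp(S_{f^\star})$ is a supermartingale within the epoch. Ville's
inequality then bounds the probability of refutation by $e^{-\iota}\le1/K$.

Fix a step at which $f=f^\star$ has stake $t>0$, and condition on the history
up to $(x_h,a_h)$. Write
\begin{gather*}
W=W_h(x_h),\qquad W'=W_{h+1}(x_{h+1}),\qquad b=b_{f,h+1}(x_{h+1}),\\
\xi=c_h+W'-W,\qquad g=\eta\lambda_{f,h}W',\qquad \sigma=1-B_{f,h}(x_h)/W .
\end{gather*}
Since $t>0$, the margin $z=\mu_h(x_h)-\ell_{f,h}(x_h)$ lies in $[0,\iota]$. We
have $\sigma=1-e^{-z}$ and $\eta n_f\le\eta+z$. Concavity gives
$z/\iota\le2\sigma$. So \eqref{eq:stake} implies
\begin{equation}\label{eq:t}
t\le\min\{1,\ \eta+2\sigma\}/100 .
\end{equation}

The action played is $\pi^f_h(x_h)$, so
$V^f_h(x_h)+\epsilon=\E[c_h+V^f_{h+1}(x_{h+1})+\epsilon]$. Multiply this by
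$B_{f,h}(x_h)/(V^f_h(x_h)+\epsilon)\ge1$ to get
\[
(1-\sigma)W\ge\E\big[c_h+e^{\eta\lambda_{f,h}}B_{f,h+1}(x_{h+1})\big]
\ge\E\big[c_h+(1+\eta\lambda_{f,h})(W'-b)\big].
\]
As $\eta\lambda_{f,h}\le1/8$, this yields
\begin{equation}\label{eq:drift}
\E\xi\le-\sigma W-\E g+\tfrac98\E b .
\end{equation}

Next, $\varphi(M_{h+1})-\varphi(M_h)=a\xi-\eta\xi^2$ with
$a=1-2\eta M_h\in[1/2,1]$, and this difference is at most $|\xi|\le4$ in
absolute value. Also $b\le3$ and $g\le3/8$. Thus $X=X_{f,h}$ satisfies $tX\le1$
and $X^2\le3\xi^2+36b+g$. Since $\xi\ge-W$, we also have
$\xi^2\le4|\xi|\le4\xi+8W$. Using \eqref{eq:t},
\begin{align*}
X+tX^2&\le a\xi+0.06\,\sigma\xi^2-1.64\,b+0.26\,g\\
&\le(a+0.24\,\sigma)\xi+0.48\,\sigma W-1.64\,b+0.26\,g .
\end{align*}
The coefficient $a+0.24\sigma$ is fixed by the conditioning and lies in
$[1/2,5/4]$. By \eqref{eq:drift}, the right side has mean at most
\[
-0.02\,\sigma W-0.23\,\E b-0.24\,\E g\le0 .
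\]
Therefore $\E e^{tX}\le1+t\,\E[X+tX^2]\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pigeon}]
Fix $h$ and $x$, and write $\ell^k_f=\ell^k_{f,h+1}(x)$ and
$\mu^k=\mu^k_{h+1}(x)$. Let $G^k$ be the active set at the start of episode
$k$. While $r_f$ is constant, the markups of $f$ only grow. When $r_f$ rises by
$j\ge1$, the log-bid rises by at least $\eta(3j-2)\ge\eta j$. Hence, for
$k'\le k$ and $f\in G^k$,
\begin{equation}\label{eq:mono}
\ell^k_f\ge\ell^{k'}_f+\eta\,(r^k_f-r^{k'}_f).
\end{equation}
Since $G^k$ also shrinks, $\mu^k$ is nondecreasing. By \eqref{eq:basic} and
$\eta r<200\iota$, it lies between $\ln\epsilon$ and
$\ln3+600\iota\le\ln\epsilon+601\iota$.

Consider the episodes in which $f$ is active and $r_f$ has one given value. The
markup $\lambda_{f,h}$ is at least $1/H$ at the start of the first of them. It
is less than $2$ at the start of the last. Each usage is at most $0.03$. So the
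total usage of $f$ at step $h$ in these episodes is at most
$\ln(2H)+0.03\le\iota$.

Now observe that
\[
\frac{b^k_{f,h+1}(x)}{W^k_{h+1}(x)}\le(\mu^k-\ell^k_f)_+
=\int_{\ln\epsilon}^{\ln\epsilon+601\iota}\I\{\ell^k_f\le y<\mu^k\}\,\mathrm dy .
\]
Fix $y$, and let $k'$ be the first episode with $\mu^{k'}>y$. If there is none,
$y$ contributes nothing. Suppose that $q^k_{f,h}>0$ and
$\ell^k_f\le y<\mu^k$. Then $k\ge k'$ and $f\in G^{k'}$. By \eqref{eq:mono},
the counter $r^k_f$ can take at most $n^{k'}_{f,h+1}(x,y)$ values over such
$k$. Each value accounts for usage at most $\iota$, so
\[
\sum_k\sum_fp_fq^k_{f,h}\,\I\{\ell^k_f\le y<\mu^k\}
\le\iota\sum_{f\in G^{k'}}p_f\,n^{k'}_{f,h+1}(x,y)<\iota m .
\]
The last inequality holds because $y<\mu^{k'}$. Integrating over $y$ proves the
lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:timeout}]
At a timeout, $p(G)\ge1/2$ and every $f\in G$ has $r_f\ge r$. So
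$\sum_fp_fr_f\ge r/2$. When $r$ moves from $r'$ to $r''$, Line~\ref{line:lift}
of Algorithm~\ref{alg:attempt} increases this sum by
\[
\textstyle\sum_{j=r'}^{r''-1}p\{f\in G:r_f\le j\}\le m(r''-r').
\]
Over the epoch these increases total at most $mr\le r/4$. Hence the increments
made in Line~\ref{line:earn} have total $p$-weight at least $r/4$.

Before each such increment, $\sum_h\lambda_{f,h}$ has grown from $1$ to at
least $2$ since it was last initialized. We have $e^q-1\le\frac54q$ for
$0\le q\le0.03$, so $\sum_{k,h}\lambda^k_{f,h}q^k_{f,h}\ge4/5$ over that
stretch. For each $f$ the stretches are disjoint. Therefore
\[
\Pi\ge\frac\eta4\cdot\frac45\cdot\frac r4=\frac{\eta r}{20}\ge10\iota .\qedhere
\]
\end{proof}

\end{document}
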